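# Memory vectors at full capacity: partitioning a random polytope into facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pseudo-inverse memory vector gives score exactly 1 to every database vector stored in its unit. We ask how large the units can be if no vector from another unit may reach that score. This is the condition for an assignment to be a fixed point of pseudo-inverse $k$-means. In dimension $d$, such a unit cannot hold more than $d$ vectors, and a randomly filled unit fails beyond about $d/(2\log N)$ vectors, where $N$ is the size of the database.

We prove that the bound $d$ is attained exactly, by all units at once. For every $M$ between an absolute constant and any fixed power of $d$, a sample of $Md$ uniform points on the sphere can, with high probability, be partitioned into $M$ facets of its convex hull. The resulting memory vectors have asymptotically the smallest possible norm. The proof is a second moment argument with signed weights.

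## 1 Introduction

We consider the capacity of the indexing architecture of Iscen, Furon, Gripon, Rabbat and Jégou [1]. It splits a database into units, and screens each unit by one inner product between the query and a memory vector. The *pinv* memory vector is the shortest vector giving score 1 to every member of the unit. For a random unit of size $n$, its squared norm is about $n/(1-n/d)$, so the test becomes useless as $n$ approaches $d$.

The same work proposes a variant of $k$-means with *pinv* representatives, and observes that its clusters are better balanced than the usual ones. In this algorithm, a vector leaves its unit exactly when another memory vector gives it a score above 1. How large can the units of a fixed point be?

Later work on similarity search studies other groupings and other group tests [2], [3], [4]. To our knowledge it does not address this question, and the closest results come from elsewhere. Baum [5] memorizes points by passing a hyperplane through each group of $d$ of them, but his hyperplanes cut through the rest of the data. Ours must leave all the data on one side, so each unit must be a face of the convex hull. For Gaussian data with $N/d$ large, Donoho and Tanner [6] show that a typical subset is a face up to size about $d/(2\log(N/d))$.

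Faces of size $d$, the facets, were counted by Bonnet and O'Reilly [7], but their number does not say whether they can tile the vertex set. Edmonds [8] calls such tilings room partitions and shows that they come in pairs, which does not give existence. Perfect matching theorems for random hypergraphs [9] require independent edges.

The main contribution of this paper is that the tiling exists. This gains a logarithmic factor in unit size over random assignment, and leaves no vector over. A second contribution is that these full units are good tests: their memory vectors have squared norm about $d/(2\log M)$, which is optimal. A third is the exact number of halfspaces needed to fit a polyhedron through random points.

The proof borrows the weighted second moment method from Achlioptas and Peres [10], and the idea of hiding directions by matching moments from Diakonikolas, Kane and Stewart [11]. Our permanent estimate uses an expansion similar to those of McCullagh [12] and of Eberhard, Manners and Mrazović [13].

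Section 2 defines the problem and Section 3 states the results. Section 4 draws consequences. All proofs are in Section 5.

## 2 Problem Formulation

The database consists of $N$ independent vectors, uniform on the unit sphere of $\mathbb R^d$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $d\to\infty$. Logarithms are natural.

A unit of $n\le d$ vectors, written as the columns of $\mathbf X$, has the memory vector
$$m=\mathbf X(\mathbf X^\top\mathbf X)^{-1}\mathbf 1_n .$$
We call the unit **clean** if $m^\top x<1$ for every database vector $x$ outside it. A partition of the database is clean if all its units are.

Almost surely no $d+1$ database vectors lie on an affine hyperplane, so no vector $m$ gives score 1 to more than $d$ of them. We call a unit of size $d$ **full**. A clean full unit is the vertex set of a facet of the convex hull of the database.

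## 3 Full memory units

### 3.1 Random assignment

Random assignment stays far from capacity.

**Proposition 1.** *Fix $A,\varepsilon>0$. Let $2d\le N\le d^A$ and $(1+\varepsilon)d/(2\log N)\le n\le d$. A unit of size $n$ chosen independently of the data is w.h.p. not clean.*

### 3.2 Optimal assignment

**Theorem 1.** *There is an absolute constant $M_0$ with the following property. Fix $A\ge1$, and let $M_0\le M\le d^A$ and $N=Md$. Then w.h.p. the database can be partitioned into $M$ full units whose memory vectors satisfy*
$$m_j^\top x\le 1-\frac1{\log M}\quad\text{for every database vector $x$ outside unit $j$,}$$
*and*
$$\|m_j\|=\big(1+O(N^{-2})\big)\frac{\sqrt d}{H},$$
*where $H=H(d,M)$ satisfies $H^2=2\log M+O(\log\log M)$. Moreover, w.h.p. there are at least $(c\log M)^{N/2}$ such partitions, with $c=c(A)>0$.*

The count is of the right order when $M\to\infty$. The expected number of facets is then at most $(C\log M)^{d/2}$ [7], and a partition is a choice of $M$ of them. The norm is asymptotically optimal as well, even for a single unit that need not be clean.

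**Proposition 2.** *Under the same assumptions, w.h.p. every full unit has $\|m\|^2\ge d/(2\log M+2\log\log M)$.*

### 3.3 Outline of the argument

Choosing the facets one after another is unpromising, because the last $d$ vectors would have to form a facet by accident. We instead draw all $M$ hyperplanes at random, and place $d$ points on each facet of the polyhedron they bound. We then show that a weighted version of this planted model has a density close to 1 with respect to the true model.

The weights make the large scores of a planted point imitate those of a uniform point, up to a high but fixed order. They may be negative, since a nonzero weighted count already proves that a partition exists.

## 4 Application to similarity search

**Fixed points.** The partitions of Theorem 1 are fixed points of *pinv* $k$-means. They are also fixed points of its normalized variant, because the norms differ by much less than the margin. Their imbalance factor is exactly 1. At threshold 1, a query taken from the database opens its own unit and no other, at a cost of $N/d+d$ inner products.

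**Noisy queries.** In the model of [1], an unrelated query is uniform on the sphere. A related query is $\alpha x+\beta W$, where $x$ belongs to the unit, $W$ is a uniform unit vector orthogonal to $x$, and $\alpha^2+\beta^2=1$. The error probabilities depend on the unit only through $\|m\|$. For fixed $0<\tau<\alpha<1$ and $M\to\infty$, the test with threshold $\tau$ therefore has
$$\mathbb P_{\rm fp}=M^{-\tau^2+o(1)},\qquad \mathbb P_{\rm fn}=M^{-(\alpha-\tau)^2/\beta^2+o(1)} .$$
For random units, the formulas of [1] give $1/2$ for both probabilities as $n/d\to1$.

**Fitting a polyhedron.** If $d$ does not divide $N$, we pad the database with fewer than $d$ random vectors. This gives the following statement.

**Corollary 1.** *Let $M_0d\le N\le d^A$. W.h.p. the least number of halfspaces whose intersection has all $N$ points on its boundary is exactly $\lceil N/d\rceil$.*

Convexity thus costs nothing compared with the count of parameters. For ellipsoids, by contrast, the threshold predicted in [14] is half the number of parameters.

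## 5 Analysis

In Sections 5.1–5.6 the data are rescaled to the sphere of radius $\sqrt d$. We take $A$ to be an integer. Constants $C,c$ and $O(\cdot)$ depend only on $A$. We assume that $M\ge M_0(A)$, chosen last, and that $d$ is large. This suffices for an absolute $M_0$: we use $A=1$ when $M\le d$, and $M>d$ eventually implies $M\ge M_0(A)$.

Put
$$\mu=d^{-1/2}\log d,\qquad q_0=M^{-1/(400A)},\qquad B=400A+3 .$$
The letter $q$ always denotes a number in $[\mu,q_0]$, and $\ell=\log(1/q)$. Thus $Mq^B\le q^3$, $\log M=O(\ell)$ and $\ell\le\log d$. A *direction* is a unit vector. Directions are *$q$-orthogonal* if their pairwise inner products are at most $q$ in absolute value.

### 5.1 Distribution of the scores

Let $x$ be uniform on the sphere. The score of a direction $u$ is $s=u^\top x$. We use three standard facts.

- The scores of $n<d$ directions with invertible Gram matrix $\Sigma$ have density
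$$\frac{\Gamma(d/2)}{(\pi d)^{n/2}\,\Gamma((d-n)/2)}(\det\Sigma)^{-1/2}\Big(1-\frac{s^\top\Sigma^{-1}s}{d}\Big)_+^{(d-n-2)/2}.\tag{1}$$
- Given the projection $v$ of $x$ on a subspace $V$, we have $x=v+\sqrt{d-\|v\|^2}\,e$, where $e$ is a uniform direction in $V^\perp$.
- A coordinate of a uniform direction in $\mathbb R^n$ exceeds $t\ge0$ with probability at most $e^{-nt^2/2}$.

Let $\gamma$ be the density of one score, and define $H>0$ by $\gamma(H)=H/M$. Then $H^2=2\log M+O(\log\log M)$ and $1.6\log M\le H^2\le2\log M$.

The *level* of a direction is $z=H(s-H)$. Its density $\lambda$ is log-concave, with $\lambda(0)=1/M$ and $-(\log\lambda)'\in[1/2,2]$ on $[-5,1]$. In particular $\lambda(z)\le e^{-z/2}/M$ for $z\ge0$. We also write $\lambda$ for the law of a level. A direction is *active* if $z\ge-4$. This has probability $p=\Theta(1/M)$.

**Lemma 1.** *There is $L=L(A)$ with the following property. Let $I$ be a $q$-orthogonal family. For $S\subset I$, let $\rho_S$ be the joint density of the scores in $S$, divided by the product of the marginals. There are polynomials $P_T$ of degree at most $L$ in the scores of $T$, for $|T|\le L$, such that $\hat\rho_S=\sum_{T\subset S}P_T$ satisfies $\hat\rho_\emptyset=1$ and:*

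*(a) For all $S$ and $s$, both $\hat\rho_S-1$ and its first partial derivatives are $O\big(q(1+|S|+\|s\|)^C\big)$.*

*(b) If $|S|\le\ell+2$ and $\|s\|_\infty\le\ell^2$, then $\rho_S=\hat\rho_S+O(q^B)=1+O(q^{0.9})$.*

*Proof.* Write $\Sigma=\mathrm{Id}+F$. Using (1) and Stirling's series, expand $\log\rho_S$ in powers of $F$ and $1/d$. The terms of order zero cancel. Every other term is a polynomial in
$$|S|,\qquad \operatorname{tr}F^i,\qquad s^\top F^is,\qquad \sum_{a\in S}s_a^{2i}.$$
Exponentiate, and let $\hat\rho_S$ be the sum of the terms of total order at most $B$. In the range of (b), the remainder is $O(q^{B+1}\ell^C)$.

Each displayed quantity is a sum, over tuples of elements of $S$, of monomials whose coefficients do not depend on $S$. Products keep this form. Grouping the monomials by the set $T$ of indices in their tuple gives the $P_T$. Every term except the constant 1 contains an entry of $F$ or a factor $1/d\le q$, which gives (a). ∎

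Call a function of at most $2M$ levels *regular* if it is bounded by $C$ and, in each variable, is constant on $(-\infty,-4)$, constant on $(-3,\infty)$, and $C$-Lipschitz on $[-4,-3]$. Put
$$b(Q)=\exp\big(-H^2(1-|Q|)/16\big).$$

**Lemma 2.** *Let $J$ be a $q$-orthogonal family of at most three directions.*

*(a) Let $G$ be a regular function of the levels of directions whose inner products with the members of $J$ are at most $q$ in absolute value. If $\|s_J\|_\infty\le\ell$, then $\mathbb E[G\mid s_J]=\mathbb EG+O(q^{0.9})$.*

*(b) Let $u$ have inner product $Q$ with one member of $J$, and at most $q$ in absolute value with the others. Given levels of $J$ in $[-4,z]$, with $z\ge0$, the direction $u$ is active with probability at most $Ce^{z/4}b(Q)$.*

*Proof.* Let $V$ be the span of $J$, and write $x=v+\sqrt{d-\|v\|^2}\,e$.

(a) For a direction $u$ entering $G$, put $t=\sqrt d\,u^\top e$. Unless $|t|>\ell$, its score is $t+O(q\ell)$. Its levels at $x$ and at $\sqrt d\,e$ then differ by $O(q\ell^2)$. By (1), the second level has density $O(1/M)$ on $[-5,-2]$.

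Changing the levels one at a time, we get
$$\mathbb E\big[\,|G(x)-G(\sqrt d\,e)|\;\big|\;s_J\big]\le Cq\ell^2+CMe^{-\ell^2/3}=O(q^{0.9}).$$
The law of $e$ does not depend on $s_J$, and $\|s_J\|_\infty>\ell$ has probability $O(q)$. This proves (a).

(b) Put $h=H^2(1-|Q|)$. The bound is trivial unless $h\ge\max(4z,20)$. In that case the conditional mean of the score is at most
$$|Q|H+z/H+O(qH)\le|Q|H+(z+1)/H.$$
To be active, the score must exceed its mean by $h/(2H)$. The projection of $u$ on $V^\perp$ has squared norm at most $1-Q^2\le2h/H^2$. The tail bound gives probability $O(e^{-h/16})$. ∎

### 5.2 A signed model of the boundary

We now construct a signed law of $M$ levels under which one level equals 0 and all others are at most $-3$.

**Lemma 3.** *There is a symmetric regular function $\Psi$ of $M-1$ levels, vanishing if any level exceeds $-3$, with the following property. Let*
$$\pi_j=\delta_0(dz_j)\,\Psi(z_{-j})\,\lambda^{\otimes(M-1)}(dz_{-j}),\qquad \bar\pi=\frac1M\sum_j\pi_j .$$
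*Then $\bar\pi$ and $\lambda^{\otimes M}$ give the same integral to*
$$\prod_{a\in T}\mathbf 1\{z_a\ge-4\}\,P_a(z_a)\tag{2}$$
*whenever $|T|\le L$ and the $P_a$ are polynomials of degree at most $L$. In particular, $\int\Psi\,d\lambda^{\otimes(M-1)}=1$.*

*Proof.* Let $\kappa$ be the law of a level conditioned to be active. Let $\kappa'$ and $\nu'$ be the signed measures on $[-4,-3]$, with polynomial densities of degree at most $L$, whose moments of orders $0,\dots,L$ agree with those of $\kappa$ and of $\kappa-\delta_0$ respectively. Their coefficients are $O(1)$.

By Lagrange interpolation there are weights $w_n$, for $L<n\le2L+1$, such that
$$\sum_nw_nP(n)=\mathbb E\,P(\mathrm{Bin}(M,p))\qquad\text{whenever }\deg P\le L.$$
They are $O(1)$ because $Mp=O(1)$.

Define $\bar\pi$ as follows. Choose $n$ with weight $w_n$, and then a uniform ordered $n$-tuple of distinct indices. Give their levels the signed law
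$$\sum_{i=1}^n\nu'^{\,\otimes(i-1)}\otimes\delta_0\otimes\kappa'^{\,\otimes(n-i)}.\tag{3}$$
Draw the other levels independently from $\lambda$ conditioned to be inactive.

When integrating (2), we may replace $\kappa'$ by $\kappa$ and $\nu'$ by $\kappa-\delta_0$. Then (3) telescopes to $\kappa^{\otimes n}-(\kappa-\delta_0)^{\otimes n}$. The second term contributes nothing, since $n>|T|$ and $\kappa-\delta_0$ has mass zero. The tuple contains $T$ with probability $\binom n{|T|}/\binom M{|T|}$, whose $w$-average is $p^{|T|}$. This proves the identity of integrals.

Let $\pi_j/M$ be the part of $\bar\pi$ with the atom in coordinate $j$. Where exactly $n-1$ other levels are active, all in $[-4,-3]$, its density $\Psi$ is a polynomial in these levels with bounded coefficients, multiplied by
$$\frac{Mw_n\,(1-p)^{n-M}}{M(M-1)\cdots(M-n+1)}\prod_{a\ne j\text{ active}}\frac1{\lambda(z_a)} .$$
Elsewhere $\Psi$ is zero. The powers of $M$ cancel, so $\Psi$ is regular. ∎

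A *family* $\theta$ consists of directions $u_1,\dots,u_M$ and offsets $\zeta_1,\dots,\zeta_M\in[0,N^{-2}]$. In a random family these are all independent and uniform. Put $\omega=e^{-d^2}$. The $j$-th *slab* is the set of $x$ with $z_j(x)\in[\zeta_j,\zeta_j+\omega]$. Let $g_j$ be its indicator divided by its probability, and set
$$f_j=g_j\,\Psi(z_{-j}),\qquad r_j=\mathbb E_xf_j .$$
For two families $\theta,\theta'$, define
$$R_{jk}=\mathbb E_x[f_jf'_k],\qquad K_{jk}=\mathbb E_x[g_jg'_k],\qquad Q_{jk}=u_j^\top u'_k .$$
Note that $|r_j|\le C$ and $|R_{jk}|\le CK_{jk}$.

### 5.3 Two nearly orthogonal families

**Lemma 4.** *If the $2M$ directions of $\theta$ and $\theta'$ are $q$-orthogonal, then $R-rr'^\top$ has entries $O(q^{0.9})$. Its row means and column means are $O(q^B+N^{-2})$.*

*Proof.* Apply Lemma 1 to the set $I$ of all $2M$ directions. Write each $P_T$ as a combination of monomials $\prod_{a\in T}z_a^{i_a}$, where $i_a=0$ is allowed. On $z_a<-4$, redefine each factor as the constant that makes its $\lambda$-mean zero. Let $\rho^*$ be the sum of the modified $P_T$. Integrating out the levels outside $S$ then turns $\rho^*$ into $\hat\rho_S$, wherever all of $S$ is active.

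Let $|J|\le2$, fix levels $z_J$ in $[0,1]$, and let $G$ be a regular function of the other levels. We claim that
$$\rho_J\,\mathbb E[G\mid z_J]=\int G\rho^*\,d\lambda^{\otimes(I\setminus J)}+O(q^B).\tag{4}$$

By inclusion–exclusion, $G=\sum_{S\subset I\setminus J}G_S$. Here $G_S$ depends only on $z_S$, vanishes unless all of $S$ is active, and satisfies $|G_S|\le C2^{|S|}$. Hence
$$\sum_{|S|=n}\int|G_S|\,d\lambda^{\otimes S}\le C\frac{(4Mp)^n}{n!}.\tag{5}$$
For small $S$, the term $G_S$ contributes $\int G_S\rho_{S\cup J}\,d\lambda^{\otimes S}$ to the left side of (4). For every $S$, it contributes $\int G_S\hat\rho_{S\cup J}\,d\lambda^{\otimes S}$ to the right side. Put $n_0=\lfloor\ell\rfloor$. For $|S|<n_0$ and scores at most $\ell^2$, these contributions differ by $O(q^B)$ in total, by Lemma 1(b) and (5).

On the right side, what remains is $O(q^B)$ by Lemma 1(a), (5) and the exponential tail of $\kappa$. We use here that $C^{n_0}/n_0!=O(q^B)$.

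On the left side, a score exceeds $\ell^2$ with conditional probability at most $e^{-c\ell^4}$. There are only $e^{O(\ell^2)}$ sets of size at most $n_0$, so these scores are negligible. Also, $|G-\sum_{|S|<n_0}G_S|$ is at most $C4^{n_0}$ times the number of active sets of size $n_0$. By Lemma 1(b), its conditional mean is $O(C^{n_0}/n_0!+e^{-c\ell^4})$. This proves (4).

By Lemma 1(a) and (5), the integral in (4) is $\int G\,d\lambda^{\otimes(I\setminus J)}+O(q^{0.9})$. It changes by $O(N^{-2})$ when $z_J$ moves from the slabs to 0. Thus $R_{jk}$, $r_j$ and $r'_k$ are all $1+O(q^{0.9})$. Up to $O(q^B+N^{-2})$, they are the integrals of $\rho^*$ against
$$\pi_j\otimes\pi_k,\qquad \pi_j\otimes\lambda^{\otimes M},\qquad \lambda^{\otimes M}\otimes\pi_k$$
respectively.

In the levels of either family, $\rho^*$ is a combination of functions (2). By Lemma 3, averaging over $j$ replaces $\pi_j$ by $\lambda^{\otimes M}$. So, with the same error, the mean of $R_{jk}$ over $j$ is $r'_k$, and the mean of $r_j$ is 1. The means over $k$ are treated in the same way. ∎

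**Lemma 5.** *Replace one direction $u_l$ of a family that is $\mu$-orthogonal both before and after. Then $r_j$ changes by $O(\mu^{0.9}/M)$ for $j\ne l$, and $r_l$ changes by $O(\mu^{0.9})$. Moreover, a random family belongs w.h.p. to*
$$\mathcal G=\Big\{\theta\text{ is $\mu$-orthogonal and }\ d\sum_j(r_j-1)^2\le d^{0.15}\Big\}.$$

*Proof.* The number $r_j$ is the mean of $\Psi$ on slab $j$. The claim for $j=l$ is Lemma 2(a). For $j\ne l$, write
$$\Psi=G_-+\mathbf 1\{z_l\ge-4\}\,G_{z_l},\tag{6}$$
where $G_-$ and the $G_z$ are regular and do not involve $u_l$. By Lemmas 1(b) and 2(a) with $q=\mu$, the conditional mean of the second term is
$$\int_{-4}^\infty\mathbb E[G_z]\,\lambda(z)\,dz+O(q^{0.9}/M).\tag{7}$$
Scores $s_l>\ell$ are absorbed in the error, since their probability is at most $e^{-c\ell^2}$. The integral in (7) does not depend on $u_l$, which proves the first claim.

For fixed $x$, independent uniform directions have independent levels with law $\lambda$. Hence $\mathbb E[r_j\mid u_j,\zeta_j]=1$. A random family is $\mu$-orthogonal except with probability smaller than any power of $1/d$.

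The Efron–Stein inequality bounds a variance by the sum of the mean squared changes caused by resampling one variable. It gives $\mathbb E(r_j-1)^2=O(\mu^{1.8}/M)$. Therefore $d\sum_j(r_j-1)^2$ has mean $O(d^{0.11})$, and Markov's inequality concludes. ∎

### 5.4 Two correlated families

Let $\theta,\theta'\in\mathcal G$ be arbitrary, and put
$$Q_k=\max_j|Q_{jk}|,\qquad \mathcal B=\{k:Q_k>q_0\},\qquad q_1=q_0^3,\qquad\eta=q_1^{0.9}.$$

Two directions are *linked* if their inner product exceeds $q_1$ in absolute value. Links only join different families. If a direction has $n$ links, the sum of the corresponding squared inner products is at most $1+n\mu$. Hence $n\le D:=2q_1^{-2}$, and at most one of these inner products exceeds $3/4$ in absolute value.

Let $\xi(u)$ be the sum of $b(u^\top v)$ over the directions $v$ linked to $u$. Since $b(3/4)\le M^{-1/40}\le q_0^{10}$, we have
$$\xi(u'_k)\le b(Q_k)+C\eta,\qquad \Xi:=\sum_j\xi(u_j)=\sum_k\xi(u'_k)\le CM\eta+\sum_{l\in\mathcal B}b(Q_l).\tag{8}$$

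Replace each $u'_l$ with $l\in\mathcal B$ by a direction whose inner products with all other directions, old and new, are at most $\mu$ in absolute value. A random choice shows that this is possible. We keep the offsets, and mark the resulting quantities with a tilde.

**Lemma 6.**
$$\frac1M\sum_{j,k:\,|Q_{jk}|\le q_0}|R_{jk}-\tilde R_{jk}|+\sum_k|r'_k-\tilde r'_k|\le C\sum_{l\in\mathcal B}\big(\eta+b(Q_l)\big).$$

*Proof.* The second sum is covered by Lemma 5. For the first, make the replacements one at a time. They create no links. By (8), it suffices to show that replacing $u'_l$ contributes $O(\eta+\xi(u'_l)+\Xi/M)$.

We have $R_{jk}=K_{jk}\,\mathbb E[\Psi\Psi'\mid\text{both slabs}]$, with $K_{jk}\le2$ by Lemma 1(b). Suppose first that $k\ne l$, and decompose $\Psi\Psi'$ as in (6) with respect to $u'_l$. Only the second term is affected by the replacement. There are three cases.

*Case 1: $u_j$ is linked to $u'_l$.* By Lemma 2(b), the conditional mean of that term is $O(b(Q_{jl}))$ before and after. These pairs contribute $O(\xi(u'_l))$.

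*Case 2: $u_j$ is not linked to $u'_l$, but either $u_j$ is linked to $u'_k$, or some direction is linked to both $u'_k$ and $u'_l$.* By Lemma 1(b) and the tail bound, the conditional mean is $O(1/M)$. There are $O(MD^2)$ such pairs, so they contribute $O(D^2/M)=O(\eta)$.

*Case 3: all other pairs.* In $G_z$, treat as inactive every direction linked to $u_j$, $u'_k$ or $u'_l$. Each of them is linked to only one of the three. Apply Lemma 2(b), and integrate $e^{z/4}$ against the tail of $\lambda$. This shows that the modification changes the conditional mean by
$$O\Big(\frac{\eta+\xi(u_j)+\xi(u'_k)+\xi(u'_l)}M\Big),$$
both before and after the replacement. For the modified function, (7) holds with $q=q_1$, with the same integral before and after. These pairs contribute $O(\eta+\xi(u'_l)+\Xi/M)$.

Finally, let $k=l$. The indices $j$ linked to $u'_l$ contribute $O(D/M)$. For any other $j$, let $G$ be $\Psi\Psi'$ with the directions linked to $u_j$ or $u'_l$ treated as inactive. Lemmas 1(b) and 2 give
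$$R_{jl}=\mathbb EG+O\big(\eta+\xi(u_j)+\xi(u'_l)\big)$$
before and after. Averaging over $j$ finishes the proof. ∎

The remaining entries of $R$ are bounded through $K$. Write $y_{jk}=\sqrt{1-Q_{jk}^2}$ and
$$\Delta_{jk}=Hy_{jk}+|\zeta_j-\zeta'_k|+\omega .$$

**Lemma 7.** *For any two families,*
$$\frac{K_{jk}}M\le C\min\Big\{\frac{b(Q_{jk})}{Hy_{jk}},\ \frac1{\Delta_{jk}}\Big\}.$$
*If $(u'_k,\zeta'_k)$ is uniform, then $\mathbb E\,\Delta_{jk}^{-d}\le(C/H)^d$.*

*Proof.* We drop the indices and put $t=|\zeta-\zeta'|$. The number $K$ is an average, over the two slabs, of the density ratio $\rho(s,s')$. By symmetry assume $s'\ge s\ge H$. The conditional density of $s'$ given $s$ is at most $Cy^{-1}\exp(-(s'-Qs)^2/(3y^2))$. Also $s'-Qs\ge(1-|Q|)H+(s'-s)$ and $\gamma(s')\ge cH/M$. Hence
$$\frac{\rho(s,s')}M\le\frac{C\,b(Q)}{Hy}\exp\Big(-\frac{(z-z')^2}{3H^2y^2}\Big).$$
This gives the first bound, and also $K/M\le C/t$ when $t\ge2\omega$. Together with $K\le\sup g_j\le CM/\omega$, it gives the second.

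The range $y\ge1/2$ contributes at most $(2/H)^d$ to the expectation. On $y<1/2$, the density of $y$ is at most $C\sqrt d\,y^{d-2}$, and that of $t$ is at most $2N^2$. This range contributes at most
$$C\sqrt d\,N^2H^{2-d}\int_0^1\!\!\int_0^1\frac{dy\,dt}{(y+t+\omega)^2}\le C\sqrt d\,N^2H^{2-d}\log(1+1/\omega).$$
The factors polynomial in $d$ are absorbed in $C^d$. ∎

This is where the unit size matters. The integral diverges only logarithmically as $\omega\to0$ because a unit has $d$ vectors and a hyperplane has $d$ parameters.

### 5.5 A bound on permanents

**Lemma 8.** *Let $E$ be an $N\times N$ matrix with zero row and column sums and $|E_{ij}|\le\varepsilon$, where $\varepsilon$ is below an absolute constant. Let $a,a'\in[0,2]^N$ satisfy $\|a-\mathbf 1\|^2\le V$ and $\|a'-\mathbf 1\|^2\le V$. Then, for every real matrix $X$,*
$$\frac1{N!}\Big|\operatorname{per}\big(1+a_iE_{ij}a'_j+X_{ij}\big)\Big|\le e^{C\varepsilon(1+V)}\prod_j\Big(1+\frac5N\sum_i|X_{ij}|\Big).$$

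*Proof.* Expand the permanent by choosing a partial matching of $h$ entries from $X$, and a disjoint one of $k$ entries from the middle term. Such a choice has weight $(N-h-k)!/N!\le(e/N)^{h+k}$.

Fix the first matching, and set $a$ and $a'$ to zero on its rows and columns. Then $\|a-\mathbf 1\|_1$ and $\|a'-\mathbf 1\|_1$ are at most $\Lambda=\sqrt{NV}+h$. The sum over the second matching is
$$S_k=\frac1{k!}\sum_{\substack{i_1,\dots,i_k\text{ distinct}\\ j_1,\dots,j_k\text{ distinct}}}\ \prod_{n=1}^k a_{i_n}E_{i_nj_n}a'_{j_n}.$$

The indicator that $i_1,\dots,i_k$ are distinct equals $\sum_{\sigma}\operatorname{sgn}(\sigma)\prod_n\mathbf 1\{i_n=i_{\sigma(n)}\}$, where $\sigma$ ranges over the permutations of $\{1,\dots,k\}$. Use this identity for rows and for columns. If $\sigma$ fixes $n$, the index $i_n$ occurs in only one entry of $E$, so we may replace $a_{i_n}$ by $a_{i_n}-1$. The same holds for columns.

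Now bound every entry of $E$ by $\varepsilon$. A fixed point contributes at most $\Lambda$, and a cycle of length $n\ge2$ at most $2^nN$. By the cycle index formula, $|S_k|\le\varepsilon^kk!\,c_k^2$, where $c_k$ is the coefficient of $t^k$ in
$$\exp\Big(\Lambda t+N\sum_{n\ge2}(2t)^n/n\Big).$$

For $1\le k\le N$, evaluate this series at $t=k/\big(4\sqrt{N(k+V)}\big)\le1/4$. This gives $c_k\le t^{-k}e^{k/2+h/4}$, and therefore
$$(e/N)^{h+k}|S_k|\le(5/N)^h\big(16e^2\varepsilon(1+V/k)\big)^k\le(5/N)^h\Big((C\varepsilon)^k+\frac{(C\varepsilon V)^k}{k!}\Big).$$
Sum over $k$, with $S_0=1$, and then over the first matching. ∎

### 5.6 Proof of Theorem 1

Let $\mathcal N=N!/(M!\,d!^M)$ be the number of partitions of $\{1,\dots,N\}$ into sets of size $d$. For such a partition $\mathcal U=\{U_1,\dots,U_M\}$, define
$$Z_{\mathcal U}=\frac1{\mathcal N}\,\mathbb E_\theta\Big[\mathbf 1_{\mathcal G}(\theta)\prod_j\prod_{i\in U_j}\frac{f_j(x_i)}{r_j}\Big],\qquad Z=\sum_{\mathcal U}Z_{\mathcal U}.$$
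By symmetry, the order of the units is irrelevant. By Lemma 5, $\mathbb EZ=\mathbb P(\mathcal G)\to1$.

**Nonzero terms give clean partitions.** If a matrix of $d$ data vectors has least singular value below $t$, some column is within $t\sqrt d$ of the span of the others. This has probability $O(d^{3/2}t)$. By a union bound over $N^d$ subsets, w.h.p. all these matrices have least singular value at least $e^{-d^2/2}$.

Suppose that this holds and that $Z_{\mathcal U}\ne0$. For some $\theta$, every vector of $U_j$ then lies in slab $j$, and has level at most $-3$ in all other directions. The memory vector of $U_j$ is within $\sqrt d\,e^{-d^2/2}$ of $u_j/(H+\zeta_j/H)$. Vectors outside $U_j$ therefore receive from it a score of at most
$$1-3/H^2+de^{-d^2/2}\le1-1/\log M.$$
Undoing the rescaling gives the stated norm.

**The second moment.** We have
$$\mathbb EZ^2=\mathbb E_{\theta,\theta'}\big[\mathbf 1_{\mathcal G}(\theta)\mathbf 1_{\mathcal G}(\theta')\,\Pi\big].$$
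Here $N!\,\Pi$ is the permanent of the matrix $\big(R_{jk}/(r_jr'_k)\big)$, with each row and each column repeated $d$ times.

Fix $\theta,\theta'\in\mathcal G$ and make the replacements of Section 5.4. The resulting $2M$ directions are $q$-orthogonal, with
$$q=\max\big(\mu,\ \max_{k\notin\mathcal B}Q_k\big)\le q_0.$$
Let $E$ be the matrix $\tilde R-r\tilde r'^\top$ after centering its rows and columns. By Lemma 4, its entries are $O(q^{0.9})$, and
$$R=rr'^\top+E+X,\qquad X_{jk}=R_{jk}-\tilde R_{jk}+r_j(\tilde r'_k-r'_k)+O(q^B+N^{-2}).$$

Call $(j,k)$ *singular* if $|Q_{jk}|>1-1/H$. Each column has at most one singular pair, and for that pair $|X_{jk}|/M\le C(1+\Delta_{jk}^{-1})$ by Lemma 7. For a nonsingular pair, $Hy_{jk}\ge1$, so Lemma 7 gives $|R_{jk}-\tilde R_{jk}|/M\le Cb(Q_{jk})$. We use this bound when $|Q_{jk}|>q_0$, and Lemma 6 otherwise. With (8), we obtain
$$\frac1M\sum_{\text{nonsingular}}|X_{jk}|\le CM(q^B+N^{-2})+C\sum_{l\in\mathcal B}\big(\eta+b(Q_l)\big).$$

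Apply Lemma 8 with $a$ and $a'$ given by the numbers $1/r_j$ and $1/r'_k$, so that $V=O(d^{0.15})$. Since $Mq^B\le q^3$,
$$|\Pi|\le e^{C(q^{0.9}d^{0.15}+dq^3+1/N)}\ \prod_{l\in\mathcal B}e^{Cd(\eta+b(Q_l))}\prod_{(j,k)\text{ singular}}C^d\big(1+\Delta_{jk}^{-d}\big).\tag{9}$$

The first factor is $1+o(1)$ if $q\le d^{-0.4}$. Otherwise it is at most $e^{dq^2/8}$, and $q=Q_k$ for some $k\notin\mathcal B$.

If $q_0<Q_l\le1-1/H$, then $C(\eta+b(Q_l))\le Q_l^2/8$. Indeed $\eta=q_0^{2.7}$, while $b(Q_l)$ is at most $q_0^{10}$ when $Q_l\le3/4$ and at most $e^{-H/16}$ otherwise.

Thus (9) gives $|\Pi|\le(1+o(1))\prod_k\max_j\phi_{jk}$, where
$$\phi_{jk}=\begin{cases}1,&|Q_{jk}|\le d^{-0.4},\\ \exp(dQ_{jk}^2/8),&d^{-0.4}<|Q_{jk}|\le1-1/H,\\ C^d(1+\Delta_{jk}^{-d}),&|Q_{jk}|>1-1/H.\end{cases}$$

We now drop the condition $\theta'\in\mathcal G$. Given $\theta$, the $M$ factors are then independent. The density of $Q_{jk}$ is at most $\sqrt d\,(1-Q^2)^{(d-3)/2}$, so the second range contributes at most $2\sqrt d\,e^{-d^{0.2}/4}$ to $\mathbb E\phi_{jk}$. By Lemma 7, the third contributes at most $(C/\sqrt H)^d\le2^{-d}$.

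Hence $\mathbb E[\max_j\phi_{jk}\mid\theta]=1+o(1/M)$ and $\mathbb EZ^2\le1+o(1)$. It follows that $Z\to1$ in probability, which proves existence.

**Counting.** By Lemma 7 and independence over $j$,
$$\mathbb EZ_{\mathcal U}^2\le\mathcal N^{-2}\,\mathbb E\prod_j(CK_{jj})^d\le\mathcal N^{-2}(CM/H)^N .$$
Since $\mathcal N\ge(M/e^2)^N$, we get $\mathbb E\sum_{\mathcal U}Z_{\mathcal U}^2\le(C/H)^N$. By Cauchy–Schwarz, the number of nonzero terms is at least $Z^2/\sum_{\mathcal U}Z_{\mathcal U}^2$. By Markov's inequality, this is w.h.p. at least $(cH)^N$. ∎

### 5.7 Proofs of the propositions

We return to unit vectors. Let $S$ be the sum of the $n$ vectors of a unit. Since $m^\top S=n$, we have $\|m\|\ge n/\|S\|$.

*Proposition 1.* For a random unit, $\|S\|^2$ has mean $n$ and variance $2n(n-1)/d$. So w.h.p. $\|m\|^2\ge(1-o(1))n$. By (1), each of the at least $N/2$ other vectors then independently has score above 1 with probability at least $N^{-1/(1+\varepsilon)-o(1)}$. W.h.p. one of them does. ∎

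*Proposition 2.* For a fixed full unit, $\mathbb Ee^{v^\top S}\le e^{\|v\|^2/2}$ for every $v$. Integrating over a Gaussian $v$ gives $\mathbb Ee^{t\|S\|^2/2}\le(1-t)^{-d/2}$ for $0<t<1$. Taking $t=1-1/h$, we get
$$\mathbb P(\|S\|^2\ge hd)\le(he^{1-h})^{d/2}.$$
Set $h=2\log M+2\log\log M$ and take a union bound over the at most $(eM)^d$ full units. ∎

## 6 Conclusion

The breakdown of the *pinv* construction near $n=d$ is caused by random assignment. A uniform database has perfectly balanced fixed points of *pinv* $k$-means in which every unit is full, no stored vector opens a wrong unit, and the memory vectors are asymptotically as short as possible.

The result is an asymptotic existence theorem, and the value of $M_0$ given by the proof is very large. We do not show that $k$-means, or any polynomial-time algorithm, finds these partitions. That question remains open, as do the cases of small $M$ and of databases of superpolynomial size.

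## References

[1] A. Iscen, T. Furon, V. Gripon, M. Rabbat, H. Jégou, "Memory vectors for similarity search in high-dimensional spaces," arXiv:1412.3328.

[2] A. Iscen, O. Chum, "Local orthogonal-group testing," arXiv:1807.09848.

[3] V. Gripon, M. Löwe, F. Vermet, "Associative memories to accelerate approximate nearest neighbor search," arXiv:1611.05898.

[4] J. Engels, B. Coleman, A. Shrivastava, "Practical near neighbor search via group testing," arXiv:2106.11565.

[5] E. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, 1988.

[6] D. Donoho, J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[7] G. Bonnet, E. O'Reilly, "Facets of spherical random polytopes," *Math. Nachr.*, 2022.

[8] J. Edmonds, "Euler complexes," in *Research Trends in Combinatorial Optimization*, Springer, 2009.

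[9] A. Johansson, J. Kahn, V. Vu, "Factors in random graphs," *Random Structures & Algorithms*, 2008.

[10] D. Achlioptas, Y. Peres, "The threshold for random $k$-SAT is $2^k\log2-O(k)$," *J. Amer. Math. Soc.*, 2004.

[11] I. Diakonikolas, D. Kane, A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[12] P. McCullagh, "An asymptotic approximation for the permanent of a doubly stochastic matrix," *J. Stat. Comput. Simul.*, 2014.

[13] S. Eberhard, F. Manners, R. Mrazović, "Additive triples of bijections, or the toroidal semiqueens problem," *J. Eur. Math. Soc.*, 2019.

[14] J. Saunderson, P. Parrilo, A. Willsky, "Diagonal and low-rank decompositions and fitting ellipsoids to random points," *IEEE CDC*, 2013.
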